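\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage{hyperref}

\newcommand{\bY}{\bm Y}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\bV}{\bm V}
\newcommand{\bu}{\bm u}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bomega}{\bm\omega}
\newcommand{\boldeta}{\bm\eta}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\Gmax}{G_{\max}}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{A Short Proof of Consistent Subgroup-Number Selection in Longitudinal Mixtures of Experts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
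\maketitle

\begin{abstract}
Before patients can be assigned to treatment-effect subgroups, the number of subgroups must be learned. Zhang, Li and Jiang estimate this number by placing a logarithmic penalty on the weights of a semiparametric mixture of experts, and they state without proof that the estimate is consistent. The established argument for this penalty uses a locally conic parametrization and a root-$n$ local analysis. We give a short proof that needs neither. One derivative and the law of large numbers show that no fitted weight can be both positive and very small. Markov's inequality then shows that a surplus subgroup costs more in penalty than it gains in likelihood. The original statement is false if read literally, so we work on a bounded parameter set and under explicit design conditions. For a consistent local maximizer, we prove the result over the whole stated range of tuning rates. For global maximizers, we prove it under two further rate conditions, and we show by counterexample that neither can be omitted.
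\end{abstract}

\section{Introduction}

Subgroup analysis of a longitudinal trial asks how many distinct courses of treatment response are present and which patients follow each of them. \citet{zhang2026} treat both questions with one mixture-of-experts model. They begin with too many components and remove the surplus by penalizing the component weights. Their Theorem~1, on which their other asymptotic results depend, states that the number of surviving components is correct with probability tending to one. The posted version of their paper contains no proof.

Two features make the result delicate. An overfitted mixture is not identifiable, so the usual quadratic expansion of the likelihood is unavailable. In addition, each component has unknown mean and covariance functions, so the number of parameters grows with the sample size.

Earlier theory for the order of a mixture follows two lines. The first studies information criteria, which charge a fixed amount for each component \citep{keribin2000,gassiat2013}. The second studies continuous penalties that shrink weights to zero. The penalty considered here is due to \citet{huang2017}, whose work is the closest to ours. For Gaussian mixtures with compact parameter sets, they use the locally conic parametrization of \citet{dacunha1999} to obtain a root-$n$ consistent local maximizer with the correct order. \citet{zhong2021} and \citet{jiang2022} develop penalized selection of the number of clusters for functional data.

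Both lines remain active. \citet{nguyen2025} show that a slightly inflated BIC is consistent by using only a crude likelihood-ratio bound and an integrable envelope. \citet{mendes2026} treats least-squares criteria, including those for mixtures of experts. For the logarithmic penalty, \citet{zhong2026} again use the locally conic parametrization to obtain a local maximizer. They assume that the component densities and their derivatives, divided by the true density, form a Donsker class with a square-integrable envelope.

These arguments do not directly cover the present model. The crude bounds of the first line need every extra component to be expensive, whereas the logarithmic penalty tends to zero with the weight. The locally conic arguments just described are finite-dimensional. Moreover, a Gaussian density ratio is not square integrable when the candidate variance is more than twice the true one.

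We show that, at a maximizer, every surviving component is expensive after all. The crude likelihood comparison then suffices. This simplifies the established argument in three ways. First, there is no reparametrization and no quadratic expansion, so no information matrix or parameter convergence rate is needed. Second, density ratios need only a first moment. Third, the only probabilistic tools are Markov's inequality and the ordinary law of large numbers. Several ingredients are borrowed. Deducing sparsity from the sign of a derivative follows \citet{fan2001} and \citet{huang2017}. The likelihood bound is a single-scale form of the bracketing method of \citet{wong1995}, and we use it as \citet{nguyen2025} use theirs. The step that joins the two is the domination bound in Lemma~\ref{lem:dom}.

The original statement also needs repair. On the original parameter space the objective can be unbounded. Even on a bounded set, some of the permitted tuning sequences make the global maximizer select the wrong number. We therefore do not prove the literal statement, and we identify each condition that we add.

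Section~\ref{sec:model} recalls the model and defines the estimator. Section~\ref{sec:theory} states the conditions and results. Section~\ref{sec:proof} contains the complete consistency proof, and Section~\ref{sec:counter} gives the counterexamples. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Model and estimation}\label{sec:model}

Subject $i$ is observed at times $t_{i1},\ldots,t_{in_i}\in[0,1]$. The data $\cO_i=(\bY_i,\bX_i,\bm t_i,D_i,\bZ_i)$ consist of the responses, the covariates $\bX_{ij}\in\mathbb R^d$, the visit times, the treatment indicator $D_i\in\{0,1\}$, and the pretreatment covariates $\bZ_i\in\mathbb R^q$. We call everything except $\bY_i$ the design, and we omit $i$ for a generic subject.

In subgroup $g$, the response vector has a Gaussian conditional density $f_g$ with mean $\bmu_g$ and covariance matrix $\bV_g$, where
\[
(\bmu_g)_j=\bX_j^{\T}\{\bbeta_{g1}(t_j)+D\bbeta_{g2}(t_j)\},
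\qquad
(\bV_g)_{jl}=\Sigma_g(t_j,t_l)+\sigma_g^2\,\mathbb I(j=l).
\]
The covariance function has the spectral expansion $\Sigma_g(s,t)=\sum_k\lambda_{gk}\phi_{gk}(s)\phi_{gk}(t)$. There are $G_0$ true subgroups and a fixed number $\Gmax\geq G_0$ of candidates. For weights $\bomega$ in the simplex and gating coefficients with $\boldeta_1=\bm0$, the membership probabilities and the mixture density are
\[
\pi_g=\omega_gv_g,\qquad
v_g=\frac{\exp(\bZ^{\T}\boldeta_g)}{\sum_{l=1}^{\Gmax}\omega_l\exp(\bZ^{\T}\boldeta_l)},\qquad
p_\theta=\sum_{g=1}^{\Gmax}\omega_gv_gf_g.
\]
Here $\theta=(\omega_g,\boldeta_g,\bbeta_{g1},\bbeta_{g2},\Sigma_g,\sigma_g^2)_{g\leq\Gmax}$. The true value $\theta_0$ has $\omega_{g0}>0$ exactly when $g\leq G_0$. We give its unused components zero coefficients, zero covariance functions and unit error variances, and we write $p_0=p_{\theta_0}$.

\subsection{Penalized estimation}

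Fix a large constant $M$. Let $\cK$ be the set of $\theta$ for which each $\Sigma_g$ is symmetric and nonnegative definite and
\begin{equation}\label{eq:K}
\|\boldeta_g\|\leq M,\quad M^{-1}\leq\sigma_g^2\leq M,\quad
\|\beta^{(a)}\|_\infty\leq M,\quad
\|\partial_s^a\partial_t^b\Sigma_g\|_\infty\leq M
\qquad(0\leq a,b\leq2).
\end{equation}
Here $\beta$ ranges over the coordinates of $\bbeta_{g1}$ and $\bbeta_{g2}$, and derivatives are weak derivatives. Let $\|\theta\|$ be the maximum of the Euclidean norms of the finite-dimensional entries and the supremum norms of the functions. The set $\cK$ is convex, and it is compact by the Arzel\`a--Ascoli theorem.

The sieve $\cS_n$ consists of those $\theta\in\cK$ whose coefficient functions are splines and whose covariance functions have spline eigenfunctions and rank at most $K$. The rank $K$ may depend on $n$. This set is compact, so the penalized log-likelihood
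\[
Q_n(\theta)=\ell_n(\theta)-n\lambda_n\sum_{g=1}^{\Gmax}\log\frac{\epsilon_n+\omega_g}{\epsilon_n},
\qquad
\ell_n(\theta)=\sum_{i=1}^n\log p_\theta(\cO_i),
\]
has a global maximizer $\widehat\theta$ on $\cS_n$. Write $G(\theta)=\#\{g:\omega_g>0\}$ and $\widehat G=G(\widehat\theta)$.

The parameter space $\bm\Omega^*$ of \citet{zhang2026} confines the coefficient functions and eigenfunctions to a class $\mathcal F$ with smoothness $r\geq2$ and a fixed H\"older constant. The derivative bounds in \eqref{eq:K} therefore hold on $\bm\Omega^*$ once $\|\beta\|_\infty$ and $\sum_k\lambda_{gk}$ are bounded. What we add is boundedness, as in \citet{huang2017}.

\section{Asymptotic properties}\label{sec:theory}

Let $\nu$ denote Lebesgue measure in the response, integrated over the law of the design. Each $p_\theta$ is a probability density with respect to $\nu$. Define
\[
h^2(\theta)=\int(\sqrt{p_\theta}-\sqrt{p_0})^2\,d\nu,\qquad
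\KL(\theta)=\int p_0\log(p_0/p_\theta)\,d\nu.
\]
Let $\|\cdot\|_{(r)}$ be the H\"older norm of order $r$; for integer $r$, it includes the Lipschitz constant of the derivative of order $r-1$. We use four conditions.

\begin{itemize}[leftmargin=3em]
\item[(C1)] The subjects are independent and identically distributed, $n_i$ is bounded, and $\E\exp\{a(\|\bX\|^2+\|\bZ\|^2)\}<\infty$ for some $a>0$.
\item[(C2)] For some $r\geq2$, each true subgroup has $\|\beta\|_{(r)}<\infty$ for all its coefficient functions, $\sum_k\lambda_{gk}\|\phi_{gk}\|_{(r)}^2<\infty$, and $\sigma_g^2>0$.
\item[(C3)] The splines have fixed order at least $\max(r,3)$, simple knots, bounded mesh ratio, and largest spacing $\Delta_n=O(n^{-\kappa})$ for some $\kappa>0$. The truncation error of the true covariance functions, $\tau_n=\max_{g\leq G_0}\sum_{k>K}\lambda_{gk}\|\phi_{gk}\|_\infty^2$, tends to zero.
\item[(C4)] If $\theta\in\cK$ and $p_\theta=p_0$ almost everywhere, then $G(\theta)\geq G_0$.
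\end{itemize}

Condition (C1) is added, since \citet{zhang2026} place no conditions on the design. Their simulation design satisfies it. The summability in (C2) follows from their (A4) when the eigenfunctions lie in $\mathcal F$, because members of $\mathcal F$ with unit $L^2$ norm have uniformly bounded H\"older norms. The knot requirement in (C3) is their (A1) without the restriction $\kappa<1/2$. The requirement $\tau_n\to0$ makes their rank-$K$ approximation precise; it holds if $K\to\infty$ or if the true ranks are at most $K$. Condition (C4) defines $G_0$ as the smallest number of subgroups that represents the data. Since finite Gaussian mixtures are identifiable \citep{yakowitz1968}, it holds if the $G_0$ true Gaussian laws are distinct on a set of designs of positive probability. We need neither their growth bound (A3) on $K$ nor their information condition (A5).

The tuning conditions of \citet{zhang2026} are
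\begin{equation}\label{eq:rates}
\lambda_n\sqrt n\to0,\qquad
\lambda_n\sqrt n\log n\to\infty,\qquad
\epsilon_n=o\{1/(\sqrt n\log n)\}.
\end{equation}
Put $b_n=n^{-r\kappa}+\tau_n$. In both theorems, $M$ is any sufficiently large fixed constant.

\begin{theorem}\label{thm:main}
Assume (C1)--(C4) and \eqref{eq:rates}.
\begin{enumerate}[label=(\alph*)]
\item There are estimators $\widetilde\theta$ with $h^2(\widetilde\theta)=O_p(\lambda_n+b_n^2)=o_p(1)$ such that, with probability tending to one, $\widetilde\theta$ is a local maximizer of $Q_n$ on $\cS_n$ and $G(\widetilde\theta)=G_0$.
\item Suppose also that
\begin{equation}\label{eq:extra}
\lambda_n\log(1/\epsilon_n)\to0\qquad\text{and}\qquad b_n^2=O(\lambda_n).
\end{equation}
Then $\Prb(\widehat G=G_0)\to1$ for every choice of global maximizer.
\end{enumerate}
\end{theorem}

Part (a) is a local statement, like those of \citet{huang2017} and \citet{zhong2026}, and it covers all the exponents and penalty sequences allowed by \citet{zhang2026}. In part (b), the first condition holds whenever $\epsilon_n\geq\exp(-\sqrt n)$. The second holds when $\kappa>1/(4r)$ and $\tau_n^2=O(\lambda_n)$. This lower bound on $\kappa$ is already assumed in their Theorem~3, and their choice $\kappa=1/(2r+1)$ satisfies it. The next result shows that repairs of this kind cannot be avoided.

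\begin{theorem}\label{thm:counter}
Let $\lambda_n$ satisfy \eqref{eq:rates}.
\begin{enumerate}[label=(\alph*)]
\item If $\bX_{ij}\equiv1$, the visit times are $0$ and $1$, and $\Gmax\geq2$, then $Q_n$ is unbounded above on the spline members of $\bm\Omega^*$.
\item Under (C1)--(C4), if $\epsilon_n=e^{-n}$, then $\Prb(\widehat G=1)\to1$, whatever the value of $G_0$.
\item There is a model with $G_0=1$ and a polynomial covariance function of rank two for which $K=1$ and $\epsilon_n=1/n$ give $\Prb(\widehat G=G_0)\to0$.
\item There is a model satisfying (C1)--(C4), with $G_0=1$, $r=2$ and $\tau_n=0$, for which $\epsilon_n=1/n$ and cubic splines with $\Delta_n\asymp n^{-\kappa}$ give $\Prb(\widehat G=G_0)\to0$ whenever $0<\kappa<1/(4r)$.
\end{enumerate}
\end{theorem}

\section{Proof of selection consistency}\label{sec:proof}

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on $\theta\in\cK$, or on the observation. Write $L_n(\theta)=\ell_n(\theta)-\ell_n(\theta_0)$.

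\subsection{Preliminary bounds}

Put $R=1+\|\bX\|+\|\bZ\|$ and $T=R^2+\|\bY\|^2$. On $\cK$ we have $\|\bmu_g\|\leq CR$ and $e^{-CR}\leq v_g\leq e^{CR}$, and the eigenvalues of $\bV_g$ lie in $[c,C]$. Differentiating the Gaussian log-density and the gate along a segment in $\cK$ gives
\begin{equation}\label{eq:loglip}
|\log f_g(\theta)-\log f_g(\theta')|\leq CT\|\theta-\theta'\|,\qquad
|\pi_g(\theta)-\pi_g(\theta')|\leq e^{CR}\|\theta-\theta'\|.
\end{equation}
For all small $\alpha>0$ we have $f_g\leq C\exp(-4\alpha\|\bY-\bmu_g\|^2)$. Since $\|\bY-\bmu_g\|^2\geq\|\bY\|^2/2-\|\bmu_g\|^2$,
\begin{equation}\label{eq:env}
e^{\alpha T}f_g\leq H:=C\exp(-\alpha\|\bY\|^2+C\alpha R^2),
\end{equation}
with $C$ independent of $\alpha$. By (C1), we can fix $\alpha$ so small that $\int H\,d\nu<\infty$. The factor $e^{\alpha T}$ dominates both $T$ and $e^{CR}$ up to constants, so \eqref{eq:loglip} and \eqref{eq:env} yield
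\begin{equation}\label{eq:lip}
|p_\theta-p_{\theta'}|\leq CH\|\theta-\theta'\|.
\end{equation}
In particular, $h$ is continuous on $\cK$.

We use one standard fact about splines \citep[Chapter~6]{schumaker2007}. Under (C3), there is a linear quasi-interpolant $\Pi_n$ into the spline space such that, for $s$ between $2$ and the spline order,
\begin{equation}\label{eq:spline}
\|(\Pi_nf-f)^{(a)}\|_\infty\leq C\Delta_n^{s-a}\|f\|_{(s)},\qquad a=0,1,2.
\end{equation}
Form $\theta_n$ from $\theta_0$ by replacing each $\beta$ with $\Pi_n\beta$ and each $\Sigma_g$ with $\sum_{k\leq K}\lambda_{gk}\Pi_n\phi_{gk}\otimes\Pi_n\phi_{gk}$. By (C2) and \eqref{eq:spline}, $\theta_n\in\cS_n$ when $M$ is large, and $\|\theta_n-\theta_0\|\leq Cb_n$. The two points have the same gate. Convexity of the Kullback--Leibler divergence and its formula for Gaussian laws therefore give $\KL(\theta_n)\leq Cb_n^2\,\E R^2$.

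For any nonrandom $\theta$, we have $\E\{L_n(\theta)\}_+\leq\E e^{L_n(\theta)}=1$, and hence
\begin{equation}\label{eq:lower}
\E\{-L_n(\theta)\}_+\leq1+n\KL(\theta).
\end{equation}
Thus $-L_n(\theta_n)\leq O_p(1+nb_n^2)$.

\subsection{The gain in likelihood}

\begin{lemma}\label{lem:lr}
With probability at least $1-1/n$,
\[
L_n(\theta)\leq-\tfrac12nh^2(\theta)+Cn^{3/7}\log n\qquad\text{for all }\theta\in\cK.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil n^{1/7}\rceil$. Record, to precision $m^{-4}$, the finite-dimensional parameters, the coefficient functions at the points $j/m^2$, and the covariance functions at the points $(i/m,j/m^2)$. The records partition $\cK$ into $N\leq\exp(Cm^3\log m)$ cells.

Each cell has diameter at most $Cm^{-4}$. For the coefficient functions, this follows by linear interpolation on the mesh $m^{-2}$. The same argument bounds the difference $\Gamma$ of two covariance functions on the lines $s=i/m$ and, by symmetry, on the lines $t=i/m$. Let $I_s$ and $I_t$ denote linear interpolation at the points $i/m$ in each variable. We use the blending identity of \citet{gordon1971},
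\[
\Gamma=(I_s+I_t-I_sI_t)\Gamma+(1-I_s)(1-I_t)\Gamma.
\]
The first term is at most three times the supremum of $|\Gamma|$ on those lines. The second is at most $m^{-4}\|\partial_s^2\partial_t^2\Gamma\|_\infty$. This proves the diameter bound.

Choose $\theta^j$ in cell $j$ and put $U_j=p_{\theta^j}+Cm^{-4}H$. By \eqref{eq:lip}, every $\theta$ in that cell satisfies $p_\theta\leq U_j$ and $\int(U_j-p_\theta)\,d\nu\leq Cm^{-4}$. Let $A_j=\int\sqrt{U_jp_0}\,d\nu$. The product $\prod_i(U_j/p_0)^{1/2}(\cO_i)$ has mean $A_j^n$. By Markov's inequality, with probability at least $1-1/n$ it is at most $nNA_j^n$ for every $j$. On this event, each $\theta$ in cell $j$ satisfies
\[
L_n(\theta)\leq2\log(nN)+2n(A_j-1).
\]
The triangle inequality gives $h^2(\theta)\leq2\int(\sqrt{U_j}-\sqrt{p_0})^2\,d\nu+2\int(U_j-p_\theta)\,d\nu$. Therefore
\[
2(A_j-1)=\int(U_j-p_\theta)\,d\nu-\int(\sqrt{U_j}-\sqrt{p_0})^2\,d\nu
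\leq Cm^{-4}-\tfrac12h^2(\theta).
\]
Finally, $\log(nN)+nm^{-4}\leq Cn^{3/7}\log n$.
\end{proof}

\subsection{A lower bound for the surviving weights}

The next lemma bounds the density ratios that enter the weight derivatives by one integrable function. It compares $\theta$ with whichever representation of $p_0$ lies nearby, so uniqueness of that representation plays no role.

\begin{lemma}\label{lem:dom}
There are constants $\delta,w\in(0,1)$ such that every $\theta\in\cK$ with $h(\theta)<\delta$ has at least $G_0$ weights greater than $w$. Moreover, outside a fixed $\nu$-null set, every such $\theta$ satisfies
\[
v_gf_g/p_\theta\leq CH/p_0,\qquad g=1,\ldots,\Gmax.
\]
\end{lemma}

\begin{proof}
Let $\theta^*\in\cK$ satisfy $h(\theta^*)=0$. Consider the open neighborhood in which $\|\theta-\theta^*\|<\rho$ and $\omega_g>\omega_g^*/2$ whenever $\omega_g^*>0$. By (C4), at least $G_0$ weights are bounded away from zero on this neighborhood. Comparing $p_\theta$ with $p_{\theta^*}=p_0$ term by term, using \eqref{eq:loglip} and the bounds on $v_g$, gives
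\[
p_\theta\geq\tfrac12e^{-CR-C\rho T}p_0.
\]
Choose $\rho$ so that $C\rho\leq\alpha/2$. Then $v_gf_g/p_\theta\leq Ce^{\alpha T}f_g/p_0\leq CH/p_0$ by \eqref{eq:env}. Finitely many such neighborhoods cover the compact set $\{h=0\}$, and $h$ is bounded away from zero on the compact complement of their union.
\end{proof}

Given $\theta$, let $k$ index a largest weight. Call a positive weight $\omega_g$ \emph{stable} if sufficiently small transfers from $\omega_g$ to $\omega_k$ do not increase $Q_n$. At a maximizer on $\cS_n$, every positive weight is stable.

\begin{lemma}\label{lem:gap}
With probability tending to one, every stable weight of every $\theta\in\cK$ with $h(\theta)<\delta$ satisfies $\epsilon_n+\omega_g\geq c\lambda_n$.
\end{lemma}

\begin{proof}
We have $\partial\log p_\theta/\partial\omega_g=v_gf_g/p_\theta-v_g$ and $v_k\leq1/\omega_k\leq\Gmax$. The derivative of $Q_n$ along the transfer is nonpositive. Discarding its nonnegative terms $v_g$ and $v_kf_k/p_\theta$ gives
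\begin{equation}\label{eq:foc}
\frac{\lambda_n}{\epsilon_n+\omega_g}\leq(1+\lambda_n)\Gmax+\frac1n\sum_{i=1}^n\frac{v_gf_g}{p_\theta}(\cO_i).
\end{equation}
By Lemma~\ref{lem:dom}, the last term is at most $Cn^{-1}\sum_i(H/p_0)(\cO_i)$. This average does not involve $\theta$, and it converges to $C\int H\,d\nu<\infty$ by the law of large numbers.
\end{proof}

\subsection{Counting the subgroups}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rates}, $n^{3/7}\log n=o(n\lambda_n)$ and $\lambda_n/\epsilon_n\to\infty$. Lemma~\ref{lem:lr} and \eqref{eq:lower} show that, uniformly over $\theta\in\cS_n$ with $Q_n(\theta)\geq Q_n(\theta_n)$,
\begin{equation}\label{eq:basic}
\tfrac12h^2(\theta)+\lambda_n\sum_{g=1}^{\Gmax}\log\frac{\epsilon_n+\omega_g}{\epsilon_n+\omega_{g0}}
\leq O_p(\lambda_n+b_n^2).
\end{equation}

\emph{Part (b).} Apply \eqref{eq:basic} to $\widehat\theta$. The sum is at least $-G_0\log(1+1/\epsilon_n)$, so \eqref{eq:extra} gives $h(\widehat\theta)=o_p(1)$. Hence Lemmas~\ref{lem:dom} and~\ref{lem:gap} apply with probability tending to one. In particular, $\widehat G\geq G_0$.

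Arrange the fitted weights in decreasing order, which does not change the sum. Each of its first $G_0$ terms is at least $\log w$, and the others are nonnegative. If $\widehat G>G_0$, term $G_0+1$ is at least $\log(c\lambda_n/\epsilon_n)$. Dividing \eqref{eq:basic} by $\lambda_n$ then gives
\[
G_0\log w+\log(c\lambda_n/\epsilon_n)\leq O_p(1).
\]
The left side is nonrandom and tends to infinity, so $\Prb(\widehat G>G_0)\to0$.

\emph{Part (a).} Let $\widetilde\theta$ maximize $Q_n$ on the compact set
\[
\mathcal N_n=\bigl\{\theta\in\cS_n:\ \omega_g\geq w\text{ for }g\leq G_0,\ \ \omega_g\leq1/(\sqrt n\log n)\text{ for }g>G_0\bigr\}.
\]
This set contains $\theta_n$, by Lemma~\ref{lem:dom} applied to $\theta_0$. The sum in \eqref{eq:basic} is at least $G_0\log w$ on $\mathcal N_n$, so $h^2(\widetilde\theta)=O_p(\lambda_n+b_n^2)$. Thus both lemmas again apply with probability tending to one.

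For large $n$, transfers from a component $g>G_0$ to the heaviest component remain in $\mathcal N_n$. A positive $\widetilde\omega_g$ would therefore be stable. Since $\epsilon_n+\widetilde\omega_g=o(\lambda_n)$, Lemma~\ref{lem:gap} forces $\widetilde\omega_g=0$. By Lemma~\ref{lem:dom}, the first $G_0$ weights then exceed $w$. Hence $G(\widetilde\theta)=G_0$, and all the inequalities defining $\mathcal N_n$ are strict at $\widetilde\theta$. It follows that $\widetilde\theta$ is a local maximizer on $\cS_n$.
\end{proof}

The proof uses only three properties of $\cS_n$. It is closed in $\cK$, its weights vary freely, and it contains a point with the true gate within $Cb_n$ of $\theta_0$. The theorem therefore also holds under any further constraint on the fitted functions, such as membership in $\mathcal F$, that preserves these properties.

\section{Counterexamples}\label{sec:counter}

This section proves Theorem~\ref{thm:counter}. Nothing in it is needed for Theorem~\ref{thm:main}.

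\subsection{An unbounded objective}

Part (a) is the classical degeneracy of \citet{kiefer1956}. Give components 1 and 2 weight $1/2$, set $\boldeta_2=\bm0$, and hold component 1 fixed. Let the mean of component 2 be the line through the two responses of subject 1. This line is a spline and belongs to $\mathcal F$. As $\sigma_2^2$ and the eigenvalues of $\Sigma_2$ tend to zero, the likelihood of subject 1 tends to infinity. Component 1 keeps the other factors bounded below, and the penalty is constant.\qed

\subsection{A penalty offset that is too small}

For part (b), note that $|\log p_\theta|\leq CT$ and $v_gf_g/p_\theta\leq e^{CT}$ on $\cK$. Since $\E T<\infty$, we have $\sup_{\cK}|\ell_n|=O_p(n)$ and $\max_iT_i=o_p(n)$. Inequality \eqref{eq:foc} holds for every stable weight, whatever the value of $h$. It gives $\log(\epsilon_n+\widehat\omega_g)\geq-o_p(n)$ whenever $\widehat\omega_g>0$. With $\epsilon_n=e^{-n}$, the penalty at $\widehat\theta$ is therefore at least $n^2\lambda_n\{\widehat G-o_p(1)\}$. A one-component fit pays $n^2\lambda_n\{1+o(1)\}$. Since $n\lambda_n\to\infty$, the likelihood cannot make up the difference, and $\Prb(\widehat G=1)\to1$.\qed

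\subsection{Approximation error}

For parts (c) and (d), take $G_0=1$, $\Gmax=2$, $\bX_{ij}\equiv1$, $\sigma_1^2=1$ and $K=1$. Treatment is assigned by an independent fair coin and has no effect. Both examples satisfy (A1)--(A4) of \citet{zhang2026}, with finite true rank as in their simulations. Their (A5) refers to a score defined in an omitted proof. Here it concerns only $\sigma_1^2$, whose Fisher information is finite and positive.

With $\epsilon_n=1/n$, the penalty is uniformly $o(\sqrt n\log n)$. For one-component fits we use the bound
\begin{equation}\label{eq:moment}
h^2(\theta)\geq c\,\E\{\|\bmu-\bmu_0\|^2+\|\bV-\bV_0\|^2\}.
\end{equation}
It follows by applying the Cauchy--Schwarz inequality to differences of conditional first and second moments, since fourth moments are bounded on $\cK$ in these examples.

\emph{Part (c).} Take $Z$ to be an independent random sign, the visit times to be $0,1/2,1$, and the mean to be zero. Let $\Sigma_1(s,t)=1+\gamma(2s-1)(2t-1)/2$ with $0<\gamma\leq1$. The matrix $\bV_0$ has eigenvalues $4$, $1+\gamma$ and $1$. In a one-component fit with $K=1$, the two smallest eigenvalues coincide. Weyl's inequality and \eqref{eq:moment} give $h^2\geq c\gamma^2$ for every such fit, with $c$ independent of $\gamma$.

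Now take two equally weighted components with $\eta_2=0$, covariance function $1$, error variance $1$, and means $\pm\sqrt{\gamma/2}\,(2t-1)$. This mixture differs from the truth only in the coordinate $x=(Y_3-Y_1)/\sqrt2$, whose true law is $N(0,1+\gamma)$. Using $\log\cosh z\geq z^2/2-z^4/12$, we obtain
\[
\KL=\gamma-\tfrac12\log(1+\gamma)-\E\log\cosh(\sqrt\gamma\,x)\leq\gamma^3.
\]
Fix $\gamma<c/2$. By Lemma~\ref{lem:lr} and the law of large numbers, this mixture has a larger value of $Q_n$ than every one-component fit, with probability tending to one.\qed

\emph{Part (d).} Let $\Prb(J=j)$ be proportional to $j^{-2}$ for $j\geq1$. The visit times are $0$ and $2^{-J}$, and $Z=(-1)^J$. Take $\Sigma_1\equiv1$ and the mean function $\beta(t)=t^2\cos(\pi\log_2t)$, with $\beta(0)=0$. Its second derivative is bounded, and $\beta(t)=Zt^2$ at both visits. Use equally spaced knots.

Consider the five largest points $2^{-j}$ in $(0,\Delta_n]$. A cubic polynomial cannot strictly alternate in sign at five points. Every cubic spline therefore misses $\beta$ by at least $c\Delta_n^2$ at one of them. Each point has probability at least $c/\log^2n$. Applying \eqref{eq:moment} to the untreated subjects gives
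\begin{equation}\label{eq:one}
h^2(\theta)\geq c\Delta_n^4/\log^2n\qquad\text{for all }\theta\in\cS_n\text{ with }G(\theta)=1.
\end{equation}

Two components can reproduce the alternating sign through the gate. Let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put
\[
s_n=\Delta_n^{2/3},\qquad
\psi_1(t)=\beta(t)\{1-\chi(t/s_n)\},\qquad
\psi_2(t)=t^2\chi(t/s_n).
\]
Then $\beta=\psi_1+Z\psi_2$ at the visits. For $l=1,2$, we have $\|\psi_l\|_{(2)}\leq C$ and $\|\psi_l\|_{(4)}\leq Cs_n^{-2}$. By \eqref{eq:spline}, the splines $\Pi_n\psi_l$ have uniformly bounded derivatives up to order two, and $\|\Pi_n\psi_l-\psi_l\|_\infty\leq C\Delta_n^{8/3}$.

Let $\theta_n'\in\cS_n$ have means $\Pi_n\psi_1+2\Pi_n\psi_2$ and $\Pi_n\psi_1-2\Pi_n\psi_2$, the true covariance parameters, equal weights, and $\eta_2=-\log3$. Then $\pi_1-\pi_2=Z/2$. Given the design, this mixture is the true Gaussian law shifted by a two-valued random vector $\bm\xi$, where $\|\bm\xi\|\leq C\Delta_n^{4/3}$ and $\|\E_\xi\bm\xi\|\leq C\Delta_n^{8/3}$. With $\bu=\bY-\bmu_0$, Taylor's formula gives
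\[
\frac{p_{\theta_n'}}{p_0}
=\E_\xi\exp\bigl(\bm\xi^{\T}\bV_0^{-1}\bu-\tfrac12\bm\xi^{\T}\bV_0^{-1}\bm\xi\bigr)
=1+O\bigl(\Delta_n^{8/3}e^{C\|\bu\|}\bigr).
\]
This ratio is also at least $ce^{-C\|\bu\|}$. Hence
\[
\KL(\theta_n')\leq\int(p_0-p_{\theta_n'})^2/p_{\theta_n'}\,d\nu\leq C\Delta_n^{16/3}.
\]
By \eqref{eq:lower}, \eqref{eq:one} and Lemma~\ref{lem:lr}, $Q_n(\theta_n')$ exceeds the value of every one-component fit by at least
\[
cn\Delta_n^4/\log^2n-O_p\bigl(n\Delta_n^{16/3}+\sqrt n\log n\bigr).
\]
When $0<\kappa<1/8$, this is positive with probability tending to one.\qed

\section{Discussion}\label{sec:discussion}

The logarithmic penalty acts like an information criterion at its maximizer. The first-order condition excludes positive weights of smaller order than $\lambda_n$, so each surplus subgroup costs at least $n\lambda_n\log(c\lambda_n/\epsilon_n)$. The log-likelihood gain over the truth is only $O_p(n^{3/7}\log n)$, whatever the number of knots or the covariance rank. The counterexamples show how this comparison can fail when the sieve is too coarse: an extra subgroup may then pay for itself by reducing approximation error.

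The results have several limits. The bounds \eqref{eq:K} and the design condition (C1) are sufficient, and we do not claim that they are the weakest possible. In particular, we do not treat spline fits with no bound on their derivatives. The example for $\kappa<1/(4r)$ has $r=2$ and irregular visit times, so regular designs may permit fewer knots. We have not settled the global statement at $\kappa=1/(4r)$. Our theorems concern maximizers of $Q_n$, which an EM algorithm need not find. Finally, the parameter convergence rates and asymptotic normality stated by \citet{zhang2026} are neither used nor proved here.

\end{document}
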